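\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\sinc}{sinc}
\numberwithin{equation}{section}

\title[Conjugate phase retrieval at twice the Nyquist rate]{Conjugate phase retrieval on sparse graphs and at twice the Nyquist rate}
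\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the recovery of a complex-valued signal, up to a unimodular constant and conjugation, from its magnitudes at the vertices of a graph and the magnitudes of its differences along the edges. Cheng, Wu and Xian gave a sufficient condition based on triangles, and used it to recover bandlimited signals satisfying a non-collinearity condition at three times the Nyquist rate. We give a weaker sufficient condition based on cycles, which is also necessary for every signal on a chordal graph and for generic signals on every graph. We then show that the least rate at which one graph can determine \emph{every} function in the Paley-Wiener space is exactly twice the Nyquist rate, and that a tree attains it. The best previous bound was four times the Nyquist rate. For connected graphs with edges of bounded length, the optimal factor is two when each signal is to be recovered for almost every choice of sampling points, and four when the same points must serve for all signals. We also give a reconstruction algorithm and extensions to shift-invariant spaces and to the short-time Fourier transform.
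\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval asks whether a signal can be identified when only the moduli of some linear measurements are recorded. The question comes from optics \cite{walther}, and it has become part of frame theory and of sampling theory \cite{bce,thakur}. Two standard infinite-dimensional models are the shift-invariant space
\begin{equation}\label{V.def}
V^p(\phi)=\Big\{\sum_{n\in\Z}c_n\phi(\cdot-n):\ c\in\ell^p(\Z)\Big\},\qquad 1\le p\le\infty,
\end{equation}
with a real-valued generator $\phi$, and the Paley-Wiener space
\[
PW_B=\{f\in L^2(\R):\ \operatorname{supp}\hat f\subset[-B,B]\},\qquad \hat f(\xi)=\int_\R f(x)e^{-2\pi ix\xi}\,dx,
\]
whose Nyquist rate is $2B$. Magnitudes of real linear combinations of samples do not separate $f$ from $\lambda f$ or $\lambda\bar f$ when $|\lambda|=1$. We write $g\sim f$ if $g$ has one of these forms. Recovery up to this equivalence is called conjugate phase retrieval \cite{ccs,el,llw}.

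McDonald \cite{mcdonald} showed that $f\in PW_B$ is determined by the two functions $|f|$ and $|f(\cdot+c)-f|$ for small $c>0$. Lai, Littmann and Weber \cite{llw} deduced a sampling scheme that works for all signals at four times the Nyquist rate, and they found a second scheme that works for generic signals at three times that rate. Chen, Cheng and Sun \cite{ccs} arranged measurements of this kind on a simple graph $\cG=(V,E)$. The \emph{data} of a signal $\ff=(f_n)_{n\in V}$ are then
\begin{equation}\label{data}
|f_n|,\quad n\in V,\qquad\text{and}\qquad |f_n-f_m|,\quad (n,m)\in E.
\end{equation}
The work closest to ours is that of Cheng, Wu and Xian \cite{cwx}. Their main theorem \cite[Theorem 2.2]{cwx} states that \eqref{data} determines $\ff$ if the triangles of $\cG$ cover $V$ and are linked to one another through common edges $(n,m)$ with $f_n\overline{f_m}\notin\R$. They applied it to a graph with two reference vertices and to a circulant graph. Each uses three measurements per sampling point, and each requires a non-collinearity condition on the signal. We do not know of any earlier scheme of this type that improves the factor four for all signals or the factor three for generic signals.

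In Section \ref{graph.sec} we replace triangles by a larger class of cycles. The resulting criterion contains \cite[Theorem 2.2]{cwx}, and it is necessary as well as sufficient whenever these cycles span the cycle space, see Theorem \ref{main.thm}. In particular it describes all retrievable signals on a chordal graph, see Theorem \ref{chordal.thm}. We then construct two graphs, a ladder and a tree, that use asymptotically two measurements per vertex, see Theorems \ref{ladder.thm} and \ref{tree.thm}.

The data \eqref{data} are the bar lengths of a plane framework, namely the cone over $\cG$ with apex at the origin, so retrievability is a form of global rigidity. For generic signals on a finite graph, our criterion reduces to the known condition of $2$-connectivity, which follows from the coning theorem of Connelly and Whiteley \cite{cw}. Chordal frameworks in general position were treated by Alfakih \cite{alfakih}. Theorems \ref{main.thm} and \ref{chordal.thm} allow zeros and collinear values. Their proofs sort the edges into preserved and reversed ones, a device familiar from frameworks on the line, see for instance \cite{garamvolgyi}. Deciding global rigidity is coNP-hard already on the line \cite{saxe}, so one should not expect a simple test valid for all graphs and all signals.

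In Section \ref{pw.sec} we determine the optimal sampling rates in $PW_B$. A graph on a subset of $\R$ is called \emph{local} if its edges have bounded length. The table lists the rates as multiples of the Nyquist rate. Each entry in its last column is attained and cannot be lowered.
\begin{center}
\small
\begin{tabular}{llcl}
\toprule
Graphs & Requirement & Bound in \cite{cwx,llw} & Optimal value\\
\midrule
arbitrary & all $f$, one graph & $4$ & $2$ (Theorem \ref{pw.all.thm})\\
local, connected & each $f$, almost all points & $3$ & $2$ (Theorem \ref{pw.ladder.thm})\\
local, connected & all $f$, one graph & $4$ & $4$ (Theorem \ref{pw.local.thm})\\
\bottomrule
\end{tabular}
\end{center}
Thus all complex-valued signals can be recovered at the rate that is critical for recovering real-valued signals from unsigned samples \cite{thakur}. The tree behind the first row assigns different tasks to different long blocks of one sampling set. A similar use of blocks goes back to Landau's work on complete systems of exponentials \cite{landau}. The lower bounds adapt the complement property of \cite{bce}, the zero flipping of \cite{walther}, and the odd-degree argument of \cite{cehv}.

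In Section \ref{sis.sec} we turn to $V^p(\phi)$. On a periodic sampling set, either two measurements per point determine all signals or no graph of finite rate does, see Theorem \ref{sis.all.thm}. Generic signals are treated in Theorem \ref{sis.generic.thm} and reconstructed by Algorithm \ref{alg}. Section \ref{stft.sec} deals with the short-time Fourier transform. All our results concern exact data, and we do not claim uniform stability under noise.

\section{Conjugate phase retrieval of signals on sparse graphs}\label{graph.sec}

Let $\cG=(V,E)$ be a finite or countable simple graph and let $\ff\in\C^V$ be nonzero. We call $\ff$ \emph{retrievable} on $\cG$ if every $\bg\in\C^V$ with the same data \eqref{data} satisfies $\bg\sim\ff$. Since
\begin{equation}\label{polar}
2\Re(f_n\overline{f_m})=|f_n|^2+|f_m|^2-|f_n-f_m|^2,
\end{equation}
the data amount to the moduli at the vertices and the numbers $\Re(f_n\overline{f_m})$ on the edges. Let $\cG^*=(V^*,E^*)$ be the subgraph induced by $V^*=\{n:f_n\ne0\}$, and put
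\[
\theta_n=f_n/\overline{f_n},\qquad n\in V^*.
\]

\begin{lemma}\label{two.lem}
Suppose that $|g_n|=|f_n|$ for all $n\in V$, and put $\lambda_n=g_n/f_n$ and $\mu_n=\lambda_n\theta_n$ for $n\in V^*$. Then $\bg$ has the same data as $\ff$ if and only if
\begin{equation}\label{either}
\lambda_n=\lambda_m\quad\text{or}\quad\mu_n=\mu_m\qquad\text{for every }(n,m)\in E^*.
\end{equation}
Moreover, $\bg\sim\ff$ if and only if $\lambda$ or $\mu$ is constant on $V^*$.
\end{lemma}

\begin{proof}
Edges outside $E^*$ impose no condition. For $(n,m)\in E^*$, the numbers $g_n\overline{g_m}$ and $f_n\overline{f_m}$ have the same nonzero modulus, so their real parts agree exactly when they are equal or conjugate. As
\[
g_n\overline{g_m}=\lambda_n\overline{\lambda_m}\,f_n\overline{f_m}=\mu_n\overline{\mu_m}\,\overline{f_n}f_m,
\]
this is \eqref{either}. The last claim follows from $g_n=\lambda_nf_n=\mu_n\overline{f_n}$.
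\end{proof}

For a directed edge $e=(n,m)$ of $\cG^*$ let $\omega_e=\theta_m/\theta_n$. The edge is \emph{collinear} if $\omega_e=1$, that is, if $f_n\overline{f_m}\in\R$. Write $E^*=E_0\cup E_1$, where $E_0$ consists of the collinear edges and $E_1$ of the others. The product of the $\omega_e$ around a directed cycle of $\cG^*$ equals $1$. We call the cycle \emph{non-resonant} if
\begin{equation}\label{nonres}
\prod_{e\in J}\omega_e\ne1
\end{equation}
for every nonempty proper subset $J$ of the set of its non-collinear edges. Every triangle of $\cG^*$ is non-resonant, because there $J$ or its complement in that set is a single edge.

We attach two graphs to $\ff$. The graph $\cH_\ff$ has vertex set $E_1$, and two of its vertices are adjacent if they lie on a common non-resonant cycle. The multigraph $\cQ_\ff$ is obtained from $\cG^*$ by contracting each component of $(V^*,E_0)$ to a point. Its edge set is $E_1$, and it has no loops since $\theta$ is constant on each component. Finally, we regard a directed cycle as the formal sum of its edges, with $(m,n)=-(n,m)$. The real span of all cycles is the \emph{cycle space}.

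\begin{theorem}\label{main.thm}
For a nonzero signal $\ff$ on $\cG$, consider the following statements.
\begin{enumerate}
\item[(a)] There is a set $K\subset E_1$, empty or connected in $\cH_\ff$, such that the graph $(V^*,K\cup E_0)$ is connected.
\item[(b)] The signal $\ff$ is retrievable on $\cG$.
\item[(c)] The multigraph $\cQ_\ff$ is connected and has no cut vertex.
\end{enumerate}
Then {\rm(a)} implies {\rm(b)}, and {\rm(b)} implies {\rm(c)}. If the non-resonant cycles span the cycle space of $\cG^*$, then the three statements are equivalent.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $\bg$ have the same data as $\ff$. Since $\mu=\lambda\theta$, both equalities in \eqref{either} hold on an edge of $E_0$, and exactly one holds on an edge of $E_1$. Colour an edge of $E_1$ blue if $\lambda_n=\lambda_m$ and red otherwise. On a red edge $e=(n,m)$ we have $\lambda_n/\lambda_m=\omega_e$, and on all other edges of $\cG^*$ we have $\lambda_n/\lambda_m=1$. Multiplying around a cycle, we see that the product of $\omega_e$ over its red edges is $1$. By \eqref{nonres}, a non-resonant cycle cannot contain both colours. Hence all edges of $K$ have the same colour. If $K$ is empty or blue, then $\lambda$ is constant on the connected graph $(V^*,K\cup E_0)$. If $K$ is red, then $\mu$ is constant. So $\bg\sim\ff$.

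(b)$\Rightarrow$(c). Suppose that (c) fails. By Lemma \ref{two.lem}, it suffices to find a unimodular $\lambda$ on $V^*$ satisfying \eqref{either} such that neither $\lambda$ nor $\mu=\lambda\theta$ is constant.

If $\cQ_\ff$ is disconnected, then $V^*$ splits into nonempty sets $U,W$ with no edge between them. Fix $u\in U$ and $w\in W$. Let $\lambda=1$ on $U$, and on $W$ let $\lambda$ be a unimodular constant different from $1$ and from $\theta_u/\theta_w$. This $\lambda$ has the required properties.

Now let $\cQ_\ff$ be connected, with a cut vertex corresponding to a set $A\subset V^*$ on which $\theta=\tau$. Then $V^*\setminus A$ splits into nonempty sets $U,W$ with no edge between them. Some $u\in U$ and $w\in W$ have neighbours in $A$, and then $\theta_u\ne\tau$ and $\theta_w\ne\tau$. Put $\lambda=1$ on $U\cup A$ and $\lambda=\tau/\theta$ on $W\cup A$. Then $\mu=\tau$ on $W\cup A$, so \eqref{either} holds. Neither function is constant, since $\lambda_w\ne1$ and $\mu_u\ne\tau$.

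(c)$\Rightarrow$(a), under the spanning hypothesis. By (c), the graph $\cG^*$ is connected, so we may take $K=E_1$ unless $\cH_\ff$ has at least two components. Suppose that it does, and let $R$ be one of them. Write $[n]$ for the vertex of $\cQ_\ff$ containing $n$. Define a linear map $\Psi$ from formal sums of edges of $\cG^*$ to formal sums of vertices of $\cQ_\ff$ by
\[
\Psi(n,m)=[m]-[n]\ \text{ on the edges in }R,\qquad \Psi(n,m)=0\ \text{ on all other edges}.
\]
A non-resonant cycle either avoids $R$ or has all its non-collinear edges in $R$. In the second case its image under $\Psi$ telescopes to zero, because $[n]=[m]$ on collinear edges. Thus $\Psi$ vanishes on all non-resonant cycles, and hence on all cycles.

In a connected loopless multigraph without cut vertices, any two edges lie on a common cycle, where two parallel edges count as a cycle. So $\cQ_\ff$ has a cycle with edges both in $R$ and outside $R$. Inserting a path of collinear edges at each of its vertices gives a cycle $C$ of $\cG^*$. The edges of $C$ that belong to $R$ form a nonempty union of vertex-disjoint paths in $\cQ_\ff$. Therefore $\Psi(C)\ne0$, a contradiction.
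\end{proof}

\begin{remark}
Theorem \ref{main.thm} contains \cite[Theorem 2.2]{cwx}. The hypothesis there is that every vertex lies in a triangle, and that any two triangles are joined by a chain of triangles in which consecutive members share an edge of $E_1$. Let $K$ be the set of edges of $E_1$ that lie in a triangle. Two such edges in one triangle are adjacent in $\cH_\ff$, so $K$ is connected. The vertices of $V^*$ in one triangle are pairwise joined in $K\cup E_0$, and consecutive triangles share vertices of $V^*$. Hence (a) holds. Unlike the hypothesis of \cite{cwx}, condition (a) also covers real-valued signals with connected support, as well as graphs without triangles.
\end{remark}

A graph is \emph{chordal} if every cycle of length at least four has a chord. The two graphs on $\Z$ used for sampling in \cite{cwx} are chordal. The next theorem identifies all signals that such graphs recover.

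\begin{theorem}\label{chordal.thm}
If $\cG$ is chordal, then {\rm(a)}, {\rm(b)} and {\rm(c)} are equivalent for every nonzero signal. If $\cG$ is not chordal, then some signal satisfies {\rm(c)} but not {\rm(b)}.
\end{theorem}

\begin{proof}
If $\cG$ is chordal, so is its induced subgraph $\cG^*$. A cycle with a chord is the sum of two shorter cycles. So triangles span the cycle space of $\cG^*$, and Theorem \ref{main.thm} applies.

Otherwise take a chordless cycle of length at least four. Let $\ff$ and $\bg$ vanish off the cycle and take the values $(1,i,-1,i,\dots,i)$ and $(1,i,1,i,\dots,i)$ along it. They have the same data and are not equivalent, while $\cQ_\ff$ is a cycle of length four.
\end{proof}

We now describe two sparse graphs. Let $S\subset\Z$ be unbounded above and below. The \emph{ladder} $\cL_S$ has vertex set $\Z$ and edges
\[
(n,n+2),\quad n\in\Z,\qquad\text{and}\qquad(2s,2s+1),\quad s\in S.
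\]
Edges of the second kind are called \emph{rungs}. The ladder arises from the circulant graph of \cite[Theorem 2.5]{cwx} by deleting all but an arbitrarily sparse set of the edges $(n,n+1)$. Consecutive elements $s<s'$ of $S$ give the cycle
\[
2s,\ 2s+2,\ \dots,\ 2s',\ 2s'+1,\ 2s'-1,\ \dots,\ 2s+1,
\]
which we call a \emph{face}. Let $\Sigma$ be the countable set of nonzero, finitely supported sequences $\sigma\in\{0,\pm1\}^\Z$ with $\sum_n\sigma_n=0$. A signal $\ff\in\C^\Z$ has \emph{independent phases} if it has no zero entry and
\begin{equation}\label{indep}
\prod_{n}\theta_n^{\sigma_n}\ne1\qquad\text{for all }\sigma\in\Sigma.
\end{equation}

\begin{theorem}\label{ladder.thm}
Every signal with independent phases is retrievable on $\cL_S$.
\end{theorem}

\begin{proof}
By \eqref{indep}, no edge is collinear. A nonempty proper set $J$ of edges of a directed cycle is a union of vertex-disjoint paths, so $\prod_{e\in J}\omega_e=\prod_n\theta_n^{\sigma_n}$ for some $\sigma\in\Sigma$. Hence every face is non-resonant. Each edge lies on a face and consecutive faces share a rung, so $\cH_\ff$ is connected. Thus condition (a) of Theorem \ref{main.thm} holds with $K=E_1$.
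\end{proof}

The second graph is a tree. By Theorem \ref{main.thm}, a tree on three or more vertices cannot distinguish a generic signal from all other sequences. The situation changes if the signals are taken from a space in which finitely many samples can always be discarded.

\begin{theorem}\label{tree.thm}
Let $k_0,k_1,\dots$ be vectors in a real Banach space $Y$ such that
\begin{equation}\label{tails}
k_s\in\overline{\operatorname{span}}\{k_n:n\ge N\}\qquad\text{for all }s,N\ge0.
\end{equation}
Then there is a locally finite tree on $\{0,1,2,\dots\}$, in which each $n\ge1$ has exactly one smaller neighbour, with the following property. If $\Phi,\Phi':Y\to\C$ are bounded real-linear maps and the signals $f_n=\Phi(k_n)$ and $g_n=\Phi'(k_n)$ have the same data on the tree, then $\bg\sim\ff$.
\end{theorem}

\begin{proof}
Let $(s_j,t_j)_{j\ge1}$ list every pair of nonnegative integers infinitely often. We use up the positive integers in increasing order, in nonempty finite blocks.

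At stage $j$, take the next block $P_j$ so long that, by \eqref{tails}, there are real numbers $a_m$ with
\[
\Big\|k_{s_j}-\sum_{m\in P_j}a_mk_m\Big\|\le\frac1j.
\]
Join each $m\in P_j$ to $m-1$. Then, for each $m\in P_j$ in turn, take the next block $Q_m$ so long that there are real numbers $b_n$ with
\[
\Big\|k_{t_j}-\sum_{n\in Q_m}b_nk_n\Big\|\le\frac1j\Big(1+\sum_{l\in P_j}|a_l|\,\|k_l\|\Big)^{-1}.
\]
Join each $n\in Q_m$ to $m$. Every positive integer receives one smaller neighbour and finitely many larger ones, so the result is a locally finite tree. It does not depend on the signal.

The real bilinear form $\Gamma(y,z)=\Re(\Phi(y)\overline{\Phi(z)})$ has norm at most $\|\Phi\|^2$. We have
\begin{multline*}
\Gamma(k_{s_j},k_{t_j})-\sum_{m\in P_j}\sum_{n\in Q_m}a_mb_n\Gamma(k_m,k_n)\\
=\Gamma\Big(k_{s_j}-\sum_{m\in P_j}a_mk_m,\ k_{t_j}\Big)+\sum_{m\in P_j}a_m\Gamma\Big(k_m,\ k_{t_j}-\sum_{n\in Q_m}b_nk_n\Big),
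\end{multline*}
and therefore
\begin{equation}\label{rec}
\Big|\Re(f_{s_j}\overline{f_{t_j}})-\sum_{m\in P_j}\sum_{n\in Q_m}a_mb_n\Re(f_m\overline{f_n})\Big|\le\frac{\|\Phi\|^2(1+\|k_{t_j}\|)}{j}.
\end{equation}
Every pair $(m,n)$ in the double sum is an edge, so by \eqref{polar} the sum is determined by the data. Letting $j\to\infty$ along the indices with $(s_j,t_j)=(s,t)$, we obtain $\Re(f_s\overline{f_t})=\Re(g_s\overline{g_t})$ for all $s,t$. Two families of vectors in $\R^2=\C$ with the same inner products differ by an orthogonal map. Hence $\bg\sim\ff$.
\end{proof}

\section{Optimal rates for conjugate phase retrieval in the Paley-Wiener space}\label{pw.sec}

Let $\cG=(X,E)$ be a graph on a countable set $X\subset\R$. We say that $\cG$ \emph{determines} $f\in PW_B$ if every $g\in PW_B$ whose samples on $X$ have the same data as those of $f$ satisfies $g\sim f$. The same term will be used in other function spaces. For a nonnegative function $w$ with countable support, let
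\[
D^+(w)=\limsup_{R\to\infty}\ \sup_{t\in\R}\ \frac1R\sum_{t\le x\le t+R}w(x).
\]
When $w$ is the indicator of a set $Z$, this is the upper Beurling density $D^+(Z)$.

To count measurements, charge each edge to one of its endpoints, and for $x\in X$ let $w(x)$ be one plus the number of edges charged to $x$. The \emph{rate} $\rho(\cG)$ is the infimum of $D^+(w)$ over all ways of charging. This agrees with the count in \cite{cwx}: the graphs in Theorems 3.3 and 3.4 there have rate $6B$.

Fix an infinite set $\Lambda\subset\Z$ with $D^+(\Lambda)=0$, for example the powers of $2$, and put
\begin{equation}\label{X.def}
X_B=\frac1{2B}\Big(\Z\cup\big(\Lambda+\tfrac12\big)\Big).
\end{equation}
This separated set contains the Nyquist lattice and has the same density $2B$.

\begin{lemma}\label{excess.lem}
Let $F(x)=\int_{-B}^Bh(\xi)e^{2\pi ix\xi}\,d\xi$ with $h\in L^1[-B,B]$. If $F$ vanishes at all but finitely many points of $X_B$, then $h=0$.
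\end{lemma}

\begin{proof}
We may assume that $2B=1$. Only finitely many Fourier coefficients of $h$ are nonzero, so $h$ is a trigonometric polynomial. Hence
\[
F(x)=\frac{\sin\pi x}{\pi}\sum_n\frac{(-1)^nF(n)}{x-n}
\]
with a finite sum. This sum is a rational function that vanishes at infinitely many half-integers, so it is zero.
\end{proof}

In \cite[Theorem 3.3]{cwx}, each sample is compared with two reference samples, which have to suit the signal. The next theorem uses one comparison per sample, and the same comparisons serve for all signals.

\begin{theorem}\label{pw.all.thm}
{\rm(i)} There is a locally finite tree on $X_B$, of rate $4B$, that determines every $f\in PW_B$.

{\rm(ii)} Every graph that determines all $f\in PW_B$ has rate at least $4B$.
\end{theorem}

\begin{proof}
We begin with (ii). Suppose that some charging has $D^+(w)<4B$. Then $X$ is locally finite. The set $A=\{x\in X:w(x)\ge2\}$ contains an endpoint of every edge. List $X\setminus A$ in increasing order and distribute its points alternately between two sets $Z_1$ and $Z_2$. For every bounded interval $I$,
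\[
\#\big((A\cup Z_r)\cap I\big)\le1+\frac12\sum_{x\in X\cap I}w(x),\qquad r=1,2.
\]
So $D^+(A\cup Z_r)<2B$, and Lemma \ref{zero.lem} gives nonzero real-valued functions $u_r\in PW_B$ that vanish on $A\cup Z_r$.

Let $f=u_1+u_2$ and $g=u_1-u_2$. Then $|f|=|g|$ on $X$. Both functions vanish at one and the same endpoint of each edge, so their relative magnitudes also agree. Real-valued functions are equivalent only if they agree up to sign, and $g\ne\pm f$. Hence $f$ is not determined.

For (i), enumerate $X_B=\{x_0,x_1,\dots\}$ by nondecreasing modulus. Let $Y$ be the real Hilbert space of real-valued functions in $PW_B$. Put $k_n=2B\sinc(2B(\cdot-x_n))$, where $\sinc x=\sin(\pi x)/(\pi x)$, so that $f(x_n)=\int fk_n$ for $f\in PW_B$. By Lemma \ref{excess.lem}, every tail of $(k_n)$ is complete in $Y$. Take the tree of Theorem \ref{tree.thm}, with vertex $n$ placed at $x_n$. If $f$ and $g$ have the same data on it, then $g-\lambda f$ or $g-\lambda\bar f$ vanishes on $X_B$ for some unimodular $\lambda$, and hence vanishes identically. Charging each edge to its later endpoint gives $w\le2$. So the rate is at most $4B$, and it equals $4B$ by (ii).
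\end{proof}

\begin{remark}
If $[-R,R]$ contains $N$ points of $X_B$, then exactly $2N-1$ of the measurements involve only these points. This is the number of real parameters in $N$ complex samples modulo a common phase.

As for the scheme of rate $8B$ in \cite[Theorem 2]{llw}, the inverse map is continuous, by the usual weak compactness argument. Suppose that $|f_j|\to|f|$ in $\ell^2(X_B)$ and that each relative magnitude of $f_j$ tends to that of $f$. Then $\|f_j\|_2\to\|f\|_2$. Any weak subsequential limit of $(f_j)$ has the data of $f$, so it is equivalent to $f$, and the convergence of the norms makes it a strong limit. Thus the distance from $f_j$ to the class of $f$ tends to zero.
\end{remark}

At any rate above $4B$, a suitable tree can be written down directly.

\begin{example}
Let $0<\delta<1/(2B)$ and $X=\delta\Z$. For $j\ge0$ and $2^j\le|n|<2^{j+1}$, join $\delta n$ to $\delta r$, where $2^r$ is the largest power of $2$ dividing $j+1$. Since $r<2^j$, this is a tree of rate at most $2/\delta$. We check that it determines every $f\in PW_B$.

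Suppose that $f$ and $g$ have the same data, and put
\[
H(x,y)=\Re\big(f(x)\overline{f(y)}-g(x)\overline{g(y)}\big).
\]
This function lies in $PW_B$ in each variable. For each integer $r\ge0$, the function $H(\cdot,\delta r)$ has at least $R/\delta$ zeros in $[R,2R)$ for arbitrarily large $R$. By the Cartwright-Levinson theorem \cite{levin}, a nonzero element of $PW_B$ has $(D+o(1))R$ zeros in the half-disc $|z|\le R$, $\Re z\ge0$, for some $D\le2B$. So it has at most $(2B+o(1))R$ zeros in $[R,2R)$. Hence $H(\cdot,\delta r)=0$ for all $r\ge0$. The same argument in the second variable gives $H=0$, and so $g\sim f$.
\end{example}

These trees have arbitrarily long edges, as does the reference graph of \cite{cwx}. We now turn to local graphs. Write $X'$ for the set of non-isolated vertices.

\begin{lemma}\label{count.lem}
If $\cG$ is local, then $\rho(\cG)\ge\frac32D^+(X')$. If it is also connected, then $\rho(\cG)\ge2D^+(X)$.
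\end{lemma}

\begin{proof}
We may assume that $\rho(\cG)<\infty$, so that $X$ is locally finite. Let $L$ bound the edge lengths, and let $I$ be a bounded interval. All edges with an endpoint in $I$ are charged to points within distance $L$ of $I$. There are at least $\frac12\#(X'\cap I)$ such edges. If $\cG$ is connected there are at least $\#(X\cap I)-1$, as one sees by assigning to each vertex its parent edge in a rooted spanning tree. Adding the vertices in $I$ gives both bounds.
\end{proof}

The next theorem lowers the rate of \cite[Theorem 3.4]{cwx} and \cite[Algorithm 2]{llw} from $6B$ to $4B$. Let $S\subset\Z$ be unbounded above and below with $D^+(S)=0$, and place vertex $n$ of $\cL_S$ at a point $x_n$. For both choices of points below, the resulting graph is local and connected and has rate $4B$.

\begin{theorem}\label{pw.ladder.thm}
Let $f\in PW_B$.
\begin{enumerate}
\item[(i)] Let $x_n=(n+\delta_n)/(2B)$, where the $\delta_n$ are independent and uniformly distributed on $[-1/5,1/5]$. Then the ladder determines $f$ with probability one.
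\item[(ii)] Let $x_n=x_0+n/(2B)$. Suppose that there is no integer $T\ge1$ for which $f(\cdot+\frac{T}{2B})\bar f$ is a constant multiple of a real-valued function. Then the ladder determines $f$ for all but countably many $x_0\in\R$.
\item[(iii)] No connected local graph of rate less than $4B$ determines $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
By dilation we may assume that $2B=1$. In (i) and (ii), the points $x_n$ form a set of sampling, since Kadec's theorem \cite{young} gives this whenever $\sup_n|x_n-n-t|<1/4$ for some $t$. The zero function is therefore determined. For $f\ne0$, it suffices to show that $(f(x_n))$ is retrievable on $\cL_S$. Put $f^*(z)=\overline{f(\bar z)}$ and $\Theta=f/f^*$, so that $\theta_n=\Theta(x_n)$.

(i) Almost surely, no $x_n$ is a zero of $f$. If $\Theta$ is constant, all edges are collinear and Theorem \ref{main.thm}(a) holds with $K=\emptyset$. Otherwise the level sets of the meromorphic function $\Theta$ are countable, so the $\theta_n$ are independent random variables without atoms. Each of the countably many conditions \eqref{indep} then holds almost surely, and Theorem \ref{ladder.thm} applies.

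(ii) It suffices to prove that
\begin{equation}\label{notid}
\prod_n\Theta(z+n)^{\sigma_n}\not\equiv1\qquad\text{for every }\sigma\in\Sigma,
\end{equation}
for then $(f(x_n))$ has independent phases for all but countably many $x_0$. Suppose that \eqref{notid} fails for some $\sigma$. After a translation, $\sigma$ is supported in $\{0,\dots,d\}$ with $d\ge1$ and $\sigma_0\sigma_d\ne0$. Let $\nu(z)\in\Z$ be the order of $\Theta$ at $z$. Fix $z\in\C$ and write $\nu_m=\nu(z+m)$. Then
\begin{equation}\label{recur}
\sum_{n=0}^d\sigma_n\nu_{m+n}=0,\qquad m\in\Z.
\end{equation}
As $f$ and $f^*$ have exponential type, $\sum_{m=0}^N|\nu_m|=O(N)$. So infinitely many of the blocks $(\nu_{jd},\dots,\nu_{jd+d-1})$, $j\ge0$, lie in one bounded subset of $\Z^d$, and two of them coincide. By \eqref{recur}, a block determines the sequence in both directions. Hence $(\nu_m)$ is periodic.

A periodic sequence is a linear combination of sequences $(\zeta^m)$ with $\zeta$ a root of unity. By \eqref{recur}, each $\zeta$ that occurs is a zero of the polynomial $\sum_n\sigma_n\zeta^n$. Choose an integer $T\ge1$ such that $\zeta^T=1$ for all roots of unity among the zeros of this polynomial. This $T$ does not depend on $z$, so $\nu(z+T)=\nu(z)$ for all $z\in\C$.

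It follows that $F(z)=f(z+T)f^*(z)$ and $F^*(z)=f^*(z+T)f(z)$ have the same zeros, with multiplicities. They also have the same modulus on $\R$. By Hadamard's theorem, $F(z)=\lambda e^{2\pi i\xi z}F^*(z)$ with $|\lambda|=1$ and $\xi\in\R$. Let $[\alpha,\beta]$ be the convex hull of $\operatorname{supp}\hat f$. By Titchmarsh's theorem \cite{levin}, convex hulls of compact supports add under convolution, so the spectra of $F$ and $F^*$ both have convex hull $[\alpha-\beta,\beta-\alpha]$. Hence $\xi=0$ and $F=\lambda\bar F$ on $\R$. Thus $F$ is a constant multiple of a real-valued function, contrary to the hypothesis.

(iii) By Lemma \ref{count.lem}, the vertex set $X$ of such a graph has $D^+(X)<2B$. Lemma \ref{zero.lem} gives a nonzero $u\in PW_B$ that vanishes on $X$. For large $t$, the function $f+tu$ has the same data as $f$ but a different norm.
\end{proof}

\begin{remark}
Some signals have to be excluded in (ii). Let $2B=1$ and $f(x)=e^{ix}h(x)$, with $h\in PW_{1/4}$ real-valued and nonzero at every $x_n$. Multiplying the samples with $n\ge2$ by $e^{-4i}$ conjugates $f(x_n)\overline{f(x_m)}$ on the edges $(0,2)$ and $(1,3)$, and preserves it on all other edges. The new samples belong to an inequivalent function in $PW_{1/2}$ with the same data.
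\end{remark}

The circulant scheme of \cite{cwx,llw} fails for some signals. We show next that this happens for every connected local graph whose rate is below four times the Nyquist rate. A graph is \emph{periodic} if it is invariant under a nonzero translation.

\begin{theorem}\label{pw.local.thm}
Let $\cG$ be a local graph that determines every $f\in PW_B$. Then $D^+(X')\ge4B$ and $\rho(\cG)\ge6B$. If $\cG$ is connected or periodic, then $\rho(\cG)\ge8B$, and this bound is attained.
\end{theorem}

\begin{proof}
We use the following construction twice. Let $h\not\equiv0$ and $u_0,\dots,u_3$ be entire functions that are real on $\R$, where each of the pairs $u_0,u_1$ and $u_2,u_3$ is linearly independent. On $\R$, put
\begin{equation}\label{flip}
a=u_0+iu_1,\qquad b=u_2+iu_3,\qquad f=hab,\qquad g=ha\bar b.
\end{equation}
Then $|f|=|g|$. Also $g\not\sim f$, since $g=\lambda f$ would give $\bar b=\lambda b$, and $g=\lambda\bar f$ would give $a=\lambda\bar a$. Moreover,
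\[
\Re\big(f(x)\overline{f(y)}-g(x)\overline{g(y)}\big)=-2h(x)h(y)\,\Im\big(a(x)\overline{a(y)}\big)\,\Im\big(b(x)\overline{b(y)}\big).
\]
So we reach a contradiction whenever $f,g\in PW_B$ and
\begin{equation}\label{flat}
a(x)\overline{a(y)}\in\R\quad\text{or}\quad b(x)\overline{b(y)}\in\R\qquad\text{for every }(x,y)\in E.
\end{equation}

Suppose first that $D^+(X')<\gamma<4B$. Let $L$ bound the edge lengths and put $I_j=[jM,(j+1)M+L]$ for $j\in\Z$. Every edge has both endpoints in some $I_j$. For large $M$, each $I_j$ contains at most $\gamma(M+L)$ points of $X'$, and the sets
\[
Z_r=X'\cap\bigcup_{j\equiv r\ (\mathrm{mod}\ 4)}I_j,\qquad r=0,1,2,3,
\]
satisfy $D^+(Z_r)\le\gamma(M+L)/(4M)<B$. By Lemma \ref{zero.lem}, we can choose real-valued $u_r\in PW_{B/2}$ that vanish on $Z_r$ and have the required independence. With $h=1$, the functions $f,g$ in \eqref{flip} lie in $PW_B$. On each set $X'\cap I_j$, one of $a,b$ is real throughout or purely imaginary throughout, so \eqref{flat} holds. This contradiction proves that $D^+(X')\ge4B$. Lemma \ref{count.lem} now gives $\rho(\cG)\ge6B$, and $\rho(\cG)\ge8B$ if $\cG$ is connected.

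Next let $\cG$ have period $T>0$ and finite rate, with $v$ vertices and $e$ edges modulo $T$. Then $\rho(\cG)=(v+e)/T$, and we have just shown that $v/T\ge4B$. Suppose that $e/T<4B$. Let $d$ be a large power of $2$ and put $N=\lfloor d/(BT)\rfloor+1$. Then
\[
\frac d{NT}<B\qquad\text{and}\qquad Ne\le4d-4.
\]
Let $W$ be the $(d+1)$-dimensional space of real trigonometric polynomials with period $NT$ and degree at most $d/2$. For a plane $\operatorname{span}\{u_0,u_1\}\subset W$, the condition $a(x)\overline{a(y)}\in\R$ reads
\[
u_0(x)u_1(y)-u_1(x)u_0(y)=0.
\]
This is a real linear equation in the Pl\"ucker coordinates $u_0\wedge u_1$.

In its Pl\"ucker embedding, the Grassmannian of planes in $\C^{d+1}$ has dimension $2d-2$ and degree $\frac1d\binom{2d-2}{d-1}$, see \cite[Chapter 4]{eh}. This Catalan number is odd because $d$ is a power of $2$. So $2d-2$ general real hyperplanes meet the Grassmannian in an odd number of points. Conjugation permutes these points, and hence one of them is real. Since the real Grassmannian is compact, passing to a limit shows that any $2d-2$ real linear equations have a common solution on it.

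Now divide the $Ne$ edges modulo $NT$ into two classes of at most $2d-2$ edges each. Solve the equations of the first class for $u_0,u_1\in W$ and those of the second for $u_2,u_3\in W$. By periodicity, \eqref{flat} holds. With a nonzero real-valued $h\in PW_{B-d/(NT)}$, the functions in \eqref{flip} lie in $PW_B$, again a contradiction. So $e/T\ge4B$ and $\rho(\cG)\ge8B$.

Finally, the path through the consecutive points of $\frac1{4B}\Z$ is connected and periodic and has rate $8B$. It determines every $f\in PW_B$ by \cite[Theorem 3.2]{cwx} with $c=1/(4B)$, see also \cite[Theorem 1]{llw}.
\end{proof}

For local graphs that are neither connected nor periodic, we have not determined where the optimal rate lies between $6B$ and $8B$.

The data on a graph include the absolute magnitudes at both ends of every edge. If this requirement is dropped, as it is in \cite[Theorem 3.2]{cwx}, then measurements of bounded range can determine all signals at total density $4B$. We use McDonald's theorem \cite{mcdonald} in the form stated in \cite[Lemma 3.1]{cwx}: if $f,g\in PW_B$, $0<c\le1/(2B)$, and both $|f|=|g|$ and $|f(\cdot+c)-f|=|g(\cdot+c)-g|$ hold on $\R$, then $g\sim f$.

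\begin{proposition}\label{split.prop}
The set $X_{2B}$, of density $4B$, has a partition $Z_1\cup Z_2$ with the following property. For $0<c\le1/(2B)$, every $f\in PW_B$ is determined up to equivalence by $|f(x)|$, $x\in Z_1$, and $|f(x+c)-f(x)|$, $x\in Z_2$.
\end{proposition}

\begin{proof}
Enumerate $X_{2B}$, and let $k_0,k_1,\dots$ be the corresponding reproducing kernels of $PW_{2B}$. Every tail is complete by Lemma \ref{excess.lem}. So we can cut the sequence into consecutive finite blocks such that $k_0,\dots,k_j$ lie within distance $1/j$ of the span of the $j$th block. Let $Z_1$ consist of the points in the odd-numbered blocks and $Z_2$ of those in the even-numbered blocks. Both are uniqueness sets for $PW_{2B}$. This space contains $|f|^2$ and $|f(\cdot+c)-f|^2$, so the samples determine these two functions on $\R$, and McDonald's theorem applies.
\end{proof}

\section{Conjugate phase retrieval in shift-invariant spaces with two samples per point}\label{sis.sec}

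Let $Y$ be the real sequence space $\ell^q(\Z)$ with $1/p+1/q=1$ if $p>1$, and the real space $c_0(\Z)$ if $p=1$. Its dual is the real space $\ell^p(\Z)$. We assume only that the real-valued generator $\phi$ satisfies
\[
k_x:=(\phi(x-n))_{n\in\Z}\in Y\qquad\text{for every }x\in\R,
\]
so that the series in \eqref{V.def} converge at every point. The schemes in \cite[Theorems 4.2 and 4.3]{cwx} take three measurements at each point. We first ask when two measurements per point determine all signals.

\begin{theorem}\label{sis.all.thm}
Let $X\subset\R$ be countably infinite, and consider the condition
\begin{equation}\label{cofinite}
\text{no nonzero }f\in V^p(\phi)\text{ vanishes at all but finitely many points of }X.
\end{equation}
If \eqref{cofinite} holds, then a locally finite tree on $X$, of rate at most $2D^+(X)$, determines every $f\in V^p(\phi)$. If \eqref{cofinite} fails and $X+N=X$ for some integer $N\ge1$, then no graph on $X$ of finite rate determines every $f\in V^p(\phi)$.
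\end{theorem}

\begin{proof}
Assume \eqref{cofinite} and enumerate $X=\{x_0,x_1,\dots\}$. The vectors $k_{x_n}$ satisfy \eqref{tails}. Otherwise the Hahn-Banach theorem would give a function in $V^p(\phi)$ that vanishes on a tail of the sequence but not at some $x_s$. Apply Theorem \ref{tree.thm} with $\Phi(y)=\sum_nc_ny_n$, where $c$ is a coefficient sequence of the signal. If $f$ and $g$ have the same data on the tree, then $g-\lambda f$ or $g-\lambda\bar f$ vanishes on $X$ for some unimodular $\lambda$, and so it is zero by \eqref{cofinite}. Charging each edge to its later endpoint gives the bound on the rate.

Now suppose that \eqref{cofinite} fails and $X+N=X$. Taking a real or imaginary part, we find a nonzero real-valued $u\in V^p(\phi)$ for which $A=\{x\in X:u(x)\ne0\}$ is finite. Let $M$ be a positive multiple of $N$ such that $A$ lies in an open interval of length $M$, and put $u_j=u(\cdot-jM)$. If $j\ne l$ and no edge joins $A+jM$ to $A+lM$, then $u_j+u_l$ and $u_j-u_l$ are inequivalent and have the same data. So a graph that determines all signals has, for every $J$, at least $\binom J2$ edges inside an interval of length $JM$. Its rate is infinite.
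\end{proof}

\begin{example}
(a) Let $\phi(x)=e^{-ax^2}$ with $a>0$. Every separated set of lower Beurling density greater than $1$ is a uniqueness set for $V^\infty(\phi)$ \cite{grs}. Removing finitely many points does not change this density, so \eqref{cofinite} holds for $X=\delta\Z$ with $0<\delta<1$. Thus all of $V^\infty(\phi)$ can be recovered at rates arbitrarily close to $2$. By comparison, the Hermite scheme of Chen and Cheng \cite[Theorem 3.1]{cc} has total density greater than $4$ and assumes that $c_n=O(1/|n|)$.

(b) Condition \eqref{cofinite} fails for $\phi=\sinc$, $p=2$ and $X=\Z$. So the additional points in \eqref{X.def} cannot be omitted. The condition also fails when $\phi\ne0$ has compact support and $X$ is locally finite.
\end{example}

For generic signals, condition \eqref{cofinite} is not needed. The independence assumption below only excludes redundant points, since one of two proportional evaluations can always be discarded.

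\begin{theorem}\label{sis.generic.thm}
Let $\{x_n\}_{n\in\Z}$ be a uniqueness set for $V^p(\phi)$ such that the vectors $k_{x_n}$ are pairwise linearly independent. Then $f=\sum_nc_n\phi(\cdot-n)$ is determined by every ladder $\cL_S$ on these points, for all $c$ outside a countable union of zero sets of nonzero continuous real polynomials on $\ell^p(\Z)$. In particular, the exceptional set is meagre.
\end{theorem}

\begin{proof}
For $\sigma\in\Sigma$ put
\[
P_\sigma(f)=\prod_{\sigma_n=1}f(x_n)\prod_{\sigma_n=-1}\overline{f(x_n)}.
\]
If $\Im P_\sigma(f)\ne0$ for all $\sigma$, then no sample vanishes and $\prod_n\theta_n^{\sigma_n}=P_\sigma(f)/\overline{P_\sigma(f)}\ne1$. In that case $f$ is determined, by Theorem \ref{ladder.thm} and the uniqueness assumption.

It remains to show that the continuous real polynomial $c\mapsto\Im P_\sigma(f)$ is not identically zero. Fix $m$ with $\sigma_m=1$. By pairwise independence, no evaluation at a point $x_n$ with $n\ne m$ vanishes identically on the space of real-valued signals that vanish at $x_m$. A real vector space is not a finite union of proper subspaces. So there is a real-valued $u\in V^p(\phi)$ with $u(x_m)=0$ and $u(x_n)\ne0$ for all other $n$ in the support of $\sigma$. Choose a real-valued $v\in V^p(\phi)$ with $v(x_m)=1$. Then
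\[
\Im P_\sigma(u+itv)=t\prod_{n\ne m,\ \sigma_n\ne0}u(x_n)+O(t^2),
\]
which is nonzero for small real $t\ne0$.
\end{proof}

On the tree, \eqref{rec} recovers the inner products of the samples as limits of linear combinations of the squared data. On the ladder, Algorithm \ref{alg} recovers each sample in finitely many steps.

\begin{algorithm}[ht]
\caption{Recovery of samples $f_n=f(x_n)$ with independent phases from their data on $\cL_S$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the magnitudes $|f_n|$, $n\in\Z$, and $|f_n-f_m|$ for the edges $(n,m)$ of $\cL_S$.
\State For each edge $e=(n,m)$, define $\alpha_e\in(0,\pi)$ by
\[
\cos\alpha_e=\frac{|f_n|^2+|f_m|^2-|f_n-f_m|^2}{2|f_n||f_m|}.
\]
\State Pick $s\in S$, and set $g_{2s}=|f_{2s}|$ and $g_{2s+1}=|f_{2s+1}|\exp(i\alpha_{(2s,2s+1)})$.
\State Visit the faces outwards from this rung, alternately to the right and to the left. For each directed face $C$, find signs $\varepsilon_e=\pm1$ with $\sum_{e\in C}\varepsilon_e\alpha_e\in2\pi\Z$, where the sign on the rung already computed is that of its phase increment.
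\State Along each directed edge $e=(n,m)$ of $C$, set $g_m=g_n\,|f_m|\,|f_n|^{-1}\exp(i\varepsilon_e\alpha_e)$.
\State \textbf{Output:} a signal $\bg\sim\ff$.
\end{algorithmic}
\end{algorithm}

To see that the output is correct, replace $\ff$ by the equivalent signal that agrees with the values in Step 3. Its phase increments solve Step 4. If another solution differed from this one on a nonempty set $J$ of edges, then $2\sum_{e\in J}\varepsilon_e\alpha_e\in2\pi\Z$, that is, $\prod_{e\in J}\omega_e=1$. Since $J$ omits the known rung, this contradicts \eqref{nonres}.

A face with $l$ edges costs $O(l2^l)$ exact real operations. Choose $S$ so that its consecutive elements satisfy $s'-s=\frac12\log_2\log_2(|s|+4)+O(1)$. Then $D^+(S)=0$, and the samples with $|n|\le N$ are recovered in $O(N\log N)$ operations.

\section{STFT conjugate phase retrieval at twice the Nyquist rate}\label{stft.sec}

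For a real-valued window $\psi\in L^2(\R)$, the short-time Fourier transform of $f\in PW_B$ at frequency zero is
\begin{equation}\label{stft}
F(x):=\mathcal V_\psi f(x,0)=\int_\R f(t)\psi(t-x)\,dt=\int_{-B}^B\hat f(\xi)\overline{\hat\psi(\xi)}e^{2\pi ix\xi}\,d\xi.
\end{equation}
A difference $F(x+c)-F(x)$ is the corresponding value for the window $\psi(\cdot-c)-\psi$. In \cite[Theorems 5.1 and 5.2]{cwx}, the magnitudes of such values determine all signals at four times the Nyquist rate, and signals satisfying a non-collinearity condition at three times that rate. Twice the Nyquist rate is enough for all signals.

\begin{theorem}
Let $\psi\in L^2(\R)$ be real-valued, with $\hat\psi\ne0$ almost everywhere on $(-B,B)$.
\begin{enumerate}
\item[(i)] There is a locally finite tree $(X_B,E)$ of rate at most $4B$ such that every $f\in PW_B$ is determined up to equivalence by $|F(x)|$, $x\in X_B$, and $|F(x)-F(y)|$, $(x,y)\in E$.
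\item[(ii)] Suppose also that $\hat\psi$ is bounded on $(-B,B)$, and let $Z_1,Z_2$ and $c$ be as in Proposition \ref{split.prop}. Then every $f\in PW_B$ is determined up to equivalence by $|\mathcal V_\psi f(x,0)|$, $x\in Z_1$, and $|\mathcal V_{\psi(\cdot-c)-\psi}f(x,0)|$, $x\in Z_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $f\mapsto F$ is linear and commutes with conjugation. By \eqref{stft} and Lemma \ref{excess.lem}, if $F$ vanishes at all but finitely many points of $X_B$, then $\hat f\,\overline{\hat\psi}=0$ and hence $f=0$.

For (i), let $k_x$ be the orthogonal projection of $\psi(\cdot-x)$ onto $PW_B$. It is real-valued and $F(x)=\int fk_x$. So in any enumeration of $(k_x)_{x\in X_B}$, every tail is complete among the real-valued functions in $PW_B$. Take the tree of Theorem \ref{tree.thm}. If $f$ and $g$ have the same measurements, then the transform of $g-\lambda f$ or of $g-\lambda\bar f$ vanishes on $X_B$ for some unimodular $\lambda$. Hence $g\sim f$.

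In (ii) we have $F\in PW_B$. Proposition \ref{split.prop} determines $F$ up to equivalence, and therefore also $f$.
\end{proof}

\appendix
\section{Bandlimited functions with prescribed zeros}

The lower bounds in Section \ref{pw.sec} use the following standard fact for sets that need not be separated. We deduce it from the Beurling-Kahane interpolation theorem, see \cite{ou}: if $Z\subset\R$ is separated and $D^+(Z)<2b$, then every sequence in $\ell^2(Z)$ is the restriction of a function in $PW_b$.

\begin{lemma}\label{zero.lem}
Let $b>0$ and let $Z\subset\R$ satisfy $D^+(Z)<2b$. Then the real-valued functions in $PW_b$ that vanish on $Z$ form an infinite-dimensional space.
\end{lemma}

\begin{proof}
Choose $m\ge1$ such that every closed interval of length one contains at most $m$ points of $Z$. Number the points of $Z$ in increasing order, and divide them into sets $Z_1,\dots,Z_m$ according to the index modulo $m$. Each $Z_r$ is separated, and $D^+(Z_r)\le D^+(Z)/m<2b/m$.

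Let $A$ be a finite set disjoint from $Z$, and let $t\in A$. By the interpolation theorem, for each $r$ there is a function in $PW_{b/m}$ that equals $1$ at $t$ and vanishes on the rest of $Z_r\cup A$. Its real part has the same properties. These $m$ real parts are bounded and square integrable, so their product lies in $PW_b$. It equals $1$ at $t$ and vanishes on $Z\cup(A\setminus\{t\})$. Hence the dimension is at least $\#A$, which is arbitrary.
\end{proof}

\end{document}
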